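\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\FF{\mathbb F}
\newcommand\RR{\mathbb R}
\newcommand\QQ{\mathbb Q}
\newcommand\WW{\mathbb W}
\newcommand\one{\mathbf 1}

\title{Optimal contracts via relaxation: a short proof of the Alvarez--Nadtochiy existence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alvarez and Nadtochiy proved that a relaxed principal-agent problem with affine constraints on the drift has a solution, provided that the contracts form a compact set, the utilities are continuous, and suitable feasibility, integrability and entropy conditions hold. We give a short proof of this theorem. All relaxed controls have the same path marginal, so the stochastic integral that encodes the constraints is one fixed random variable. Young's inequality then takes the place of the convergence theory of stochastic integrals, and the coefficients of the constraints need not be continuous. We also shorten the passage to the strong formulation, under concavity, and recover the application to brokerage fees.
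\end{abstract}

\section{Introduction}

In a principal-agent problem, the principal offers a payment that depends on an observed state, and the agent responds with the action that serves him best. The principal looks for the offer that maximizes her own objective, given this response. Continuous-time versions of the problem are studied in \cite{HM}, \cite{Sannikov}, \cite{CPT}, among many others. Whether a best offer exists is a separate question. It is addressed through randomization in \cite{KRS}, for one-period models, and in \cite{KP}, in continuous time. A sufficient condition in discrete time is given in \cite{EN}.

This paper concerns the existence theorem of Alvarez and Nadtochiy \cite{AN}. In their model, the contracts form a compact family of functions of the path, and the agent chooses the drift of a Brownian motion subject to affine inequalities. They relax a control to the joint law of the path $X$ and of the Girsanov density $M$. Under continuity, feasibility, integrability and entropy assumptions, the relaxed problem has a solution \cite[Theorem 1]{AN}. Under concavity in $M$, the relaxed and strong problems are equivalent \cite[Theorem 2]{AN}. We know of no other proof of these results. We prove both under the same assumptions and use no lemma of \cite{AN}. Two details in the definition of a strong control need care, and they are explained in Remark \ref{rem:def}.

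\smallskip

The main difficulty is to show that the constraints survive weak limits. They have the form $\EE[MY]\leq0$, where $Y$ contains a stopped stochastic integral and so is not a continuous function of the path. The proof in \cite{AN} tilts each measure by $M$ and finds its drift by martingale representation. It then bounds the drifts through an identity between entropy and energy, couples the tilted laws, and applies the Kurtz--Protter theorem on convergence of stochastic integrals, together with the a.s.\ continuity of exit times.

None of these steps is needed if the measures are left untilted. The law of $X$ is then always the Wiener measure, under which $Y$ has all exponential moments. By Young's inequality and the entropy bound, replacing $Y$ with a suitable bounded continuous function changes $\EE[MY]$ by a uniformly small amount. This is Lemma \ref{le:compact}, and the rest of the existence proof is the usual argument behind Berge's maximum theorem \cite{Berge}. For the equivalence of the two formulations, we use test functions that vanish once the path has left a ball. They are continuous everywhere, and one approximation step replaces the two monotone class arguments of \cite{AN}. The entropy--energy identity, proved in the appendix of \cite{AN}, is not needed for either theorem.

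The principle behind Lemma \ref{le:compact} is known. That a fixed marginal allows merely measurable test functions is the basic fact about stable convergence \cite{JM}. That an entropy bound strengthens weak convergence, even against unbounded functions with exponential moments, is familiar from large deviations: see \cite{BD}, \cite{ES} and \cite[Proposition 3.3]{Lacker}. The use of compactness of Girsanov densities in stochastic control goes back to \cite{Benes}. Our contribution is to apply this principle to the constraints of \cite{AN}. The relaxation itself, and the return to strong controls through conditioning, the Doob--Meyer decomposition and Jensen's inequality, are due to \cite{AN}.

\smallskip

Section \ref{se:strong} sets up the strong problem. Section \ref{se:relaxed} describes its relaxation and proves the existence theorem. Section \ref{se:equiv} proves the equivalence of the two formulations. Section \ref{se:broker} treats the brokerage model that motivated \cite{AN}.

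\section{The contract problem in strong formulation}\label{se:strong}

Let $T<\infty$, and let $\Omega=C([0,T],\RR^k)$ carry the uniform norm and the Wiener measure $\WW$. Write $X$ for the canonical process, $\FF=(\mathcal F_t)$ for its completed filtration, and
$$
\tau_N:=\inf\{t:\,|X_t|\geq N\},\qquad N\geq1,
$$
with $\inf\emptyset=\infty$. Let $A$ and $b$ be progressively measurable processes with values in $\RR^{l\times k}$ and $\RR^l$, such that $A_{\cdot\wedge\tau_N}$ and $b_{\cdot\wedge\tau_N}$ are bounded for each $N$. In \cite{AN} these processes are also continuous in time and in the path, which we do not require.

\begin{definition}\label{def:A}
The set $\mathcal A$ of strong controls consists of the progressively measurable $\RR^k$-valued processes $\nu$, with $\int_0^T|\nu_t|^2dt<\infty$ a.s., such that:
\begin{itemize}
\item[a)] $\bar M_T(\nu):=\exp\big(\int_0^T\nu_t^\top dX_t-\frac12\int_0^T|\nu_t|^2dt\big)$ satisfies
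$$\EE^\WW\bar M_T(\nu)=1,\qquad \EE^\WW[\bar M_T(\nu)\log\bar M_T(\nu)]<\infty;$$
\item[b)] $b_t+A_t\nu_t\leq0$, componentwise, $dt\otimes\WW$-a.e.
\end{itemize}
\end{definition}

If (a) holds, Girsanov's theorem \cite[Theorem 3.5.1]{KS} says that $B^\nu:=X-\int_0^\cdot\nu_t\,dt$ is a Brownian motion under $d\bar\QQ^\nu:=\bar M_T(\nu)\,d\WW$.

\begin{remark}\label{rem:def}
The wording of Definition \ref{def:A} departs from \cite{AN} in two places. Neither affects the relaxed problem or Theorem \ref{th:1}.

(i) In \cite{AN}, the equality $\EE^\WW\bar M_T(\nu)=1$ is listed as a consequence of the entropy bound. It has to be imposed: the reciprocal of a three-dimensional Bessel process started at $1$ is a stochastic exponential with finite second moment and mean less than one.

(ii) In \cite{AN}, the inequality in (b) holds a.s.\ for all $t$. Suppose that at least one control $\nu^0$ is admissible in that sense. Replacing $\nu\in\mathcal A$ by $\nu^0$ wherever the inequality fails changes $\nu$ only on a null set. Hence both readings give the same densities, and all results below hold for both. If there is no such $\nu^0$, the all-$t$ reading leaves the agent without controls, and Theorem \ref{th:2} can be false under that reading. For example, let $k=l=1$, $b=1$, $A_t=-t^{1/4}$, with zero utilities and zero reservation value. No drift is feasible at $t=0$, yet $\nu_t=t^{-1/4}$ defines a relaxed control.
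\end{remark}

\begin{definition}\label{def:C}
The set $\mathcal C$ of contracts is a pointwise bounded family of continuous functions $\xi:\Omega\to\RR$, equicontinuous on each compact set and closed under uniform convergence on compact sets.
\end{definition}

Every sequence in $\mathcal C$ has a subsequence that converges, uniformly on compacts, to an element of $\mathcal C$. Indeed, a convergent sequence of paths together with its limit is compact, so $\mathcal C$ is equicontinuous at each point of $\Omega$. As $\Omega$ is separable, the Arzel\`a--Ascoli diagonal argument applies.

\smallskip

Fix Borel utilities $U_a,U_p:\RR\times\Omega\times(0,\infty)\to\RR$ and a reservation value $R_a\in\RR$. The agent's objective, value and optimal responses are
\begin{align*}
&\bar J_a(\nu,\xi):=\EE^\WW U_a(\xi(X),X,\bar M_T(\nu)),\qquad \bar V_a(\xi):=\sup_{\nu\in\mathcal A}\bar J_a(\nu,\xi),\\
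&\mathcal A^*(\xi):=\{\nu\in\mathcal A:\,\bar J_a(\nu,\xi)=\bar V_a(\xi)\in\RR\}.
\end{align*}
The principal maximizes
$$
\bar J_p(\xi):=\sup_{\nu\in\mathcal A^*(\xi)}\EE^\WW U_p(\xi(X),X,\bar M_T(\nu))
$$
over $\bar{\mathcal C}^a:=\{\xi\in\mathcal C:\,\bar V_a(\xi)\geq R_a,\ \mathcal A^*(\xi)\neq\emptyset\}$. As in \cite{AN}, it is a standing assumption that all expected utilities, here and in the relaxed problem, are well defined in $[-\infty,\infty]$.

\section{The relaxed problem}\label{se:relaxed}

Put $Z_t:=\int_0^t(b_r\,dr+A_r\,dX_r)$, constructed under $\WW$. Let $\mathcal Y$ be the set of random variables
$$
Y=\eta^\top(Z_{t\wedge\tau_N}-Z_{s\wedge\tau_N}),\qquad 0\leq s\leq t\leq T,\quad N\geq1,
$$
where $\eta:\Omega\to\RR^l_+$ is bounded, Borel, continuous at $\WW$-a.e.\ path, and depends only on the path stopped at $s\wedge\tau_N$. Denote the coordinates on $\Omega\times\RR$ by $(X,M)$.

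\begin{definition}\label{def:U}
The set $\mathcal U$ of relaxed controls consists of the probability measures $\QQ$ on $\Omega\times\RR$ such that:
\begin{enumerate}
\item $\EE^\QQ M=1$;
\item $\QQ(M>0)=1$;
\item $X$ has law $\WW$ under $\QQ$;
\item $\EE^\QQ[M\log M]<\infty$;
\item $\EE^\QQ[MY]\leq0$ for all $Y\in\mathcal Y$.
\end{enumerate}
\end{definition}

By condition 3, a random variable defined $\WW$-a.s.\ is also defined $\QQ$-a.s. By condition 2, we may regard $\QQ$ as a measure on the Polish space $E:=\Omega\times(0,\infty)$. Weak convergence is always meant on $E$, and it implies weak convergence on $\Omega\times\RR$.

The relaxed objectives are
$$
J_a(\QQ,\xi):=\EE^\QQ U_a(\xi(X),X,M),\qquad K_p(\QQ,\xi):=\EE^\QQ U_p(\xi(X),X,M),
$$
and we set
\begin{align*}
&V_a(\xi):=\sup_{\QQ\in\mathcal U}J_a(\QQ,\xi),\qquad \mathcal U^*(\xi):=\{\QQ\in\mathcal U:\,J_a(\QQ,\xi)=V_a(\xi)\in\RR\},\\
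&\mathcal C^a:=\{\xi\in\mathcal C:\,V_a(\xi)\geq R_a,\ \mathcal U^*(\xi)\neq\emptyset\},\\
&J_p(\xi):=\sup_{\QQ\in\mathcal U^*(\xi)}K_p(\QQ,\xi),\qquad V_p:=\sup_{\xi\in\mathcal C^a}J_p(\xi).
\end{align*}

\subsection{Existence of a solution}

The next two assumptions are those of \cite{AN}.

\begin{ass}\label{ass:1}
(a) $U_a$ and $U_p$ are continuous. (b) $\mathcal C^a\neq\emptyset$.
\end{ass}

\begin{ass}\label{ass:2}
There is a set $\mathcal U_0\subset\mathcal U$ such that $\mathcal U^*(\xi)\subset\mathcal U_0$ and $V_a(\xi)=\sup_{\QQ\in\mathcal U_0}J_a(\QQ,\xi)$ for every $\xi\in\mathcal C$. Moreover, with the utilities evaluated at $(\xi(X),X,M)$, the following hold uniformly over $\xi\in\mathcal C$ and $\QQ\in\mathcal U_0$:
\begin{itemize}
\item[a)] $\EE^\QQ\big[|U_a|\one_{\{|U_a|\geq r\}}\big]\to0$ as $r\to\infty$;
\item[b)] $\EE^\QQ\big[U_p\one_{\{U_p\geq r\}}\big]\to0$ as $r\to\infty$;
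\item[c)] $\QQ(M\leq1/r)\to0$ as $r\to\infty$;
\item[d)] $\EE^\QQ[M\log M]\leq C_0$, for a constant $C_0$.
\end{itemize}
\end{ass}

We use three elementary facts. First, for $m>0$ and $y\in\RR$ we have $m(y-\log m)\leq me^{y-\log m}=e^y$, a form of Young's inequality. Thus, if $\QQ$ satisfies conditions 2--4, then every random variable $Y$ on $\Omega$ and every $\lambda>0$ obey
\begin{equation}\label{eq:young}
\lambda\,\EE^\QQ\big[M|Y|\big]\leq\EE^\QQ[M\log M]+\EE^\WW e^{\lambda|Y|}.
\end{equation}

Second,
\begin{equation}\label{eq:exp}
\EE^\WW e^{\lambda|Y|}<\infty\qquad\text{for all }Y\in\mathcal Y,\ \lambda>0.
\end{equation}
Indeed, each component of $Z_{\cdot\wedge\tau_N}$ is a bounded process plus a continuous martingale $L$, with $L_0=0$ and with $\langle L\rangle_T$ bounded by a constant $c$. Since $\exp(\theta L-\theta^2\langle L\rangle/2)$ is a supermartingale, $\EE^\WW e^{\theta L_t}\leq e^{\theta^2c/2}$ for all real $\theta$. As $\eta$ is bounded, H\"older's inequality gives \eqref{eq:exp}. In particular, by \eqref{eq:young}, the expectations in condition 5 are finite.

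Third, for a Borel probability measure on a metric space,
\begin{equation}\label{eq:approx}
\begin{gathered}
\text{every measurable function with values in $[\alpha,\beta]$ is an a.s.\ limit}\\
\text{of continuous functions with values in $[\alpha,\beta]$.}
\end{gathered}
\end{equation}
This follows by truncation from the density of bounded continuous functions in $L^1$.

\smallskip

The following lemma is the main step.

\begin{lemma}\label{le:compact}
Under Assumption \ref{ass:2}, every sequence $(\QQ^n)$ in $\mathcal U_0$ has a subsequence that converges weakly to an element of $\mathcal U$.
\end{lemma}

\begin{proof}
The law of $X$ is fixed. The laws of $M$ are tight in $(0,\infty)$, by Assumption \ref{ass:2}.c and the bound $\QQ^n(M>r)\leq1/r$. By Prokhorov's theorem, we may assume that $\QQ^n\to\QQ$ weakly on $E$. The limit satisfies conditions 2 and 3. Since $m\log m$ is continuous and bounded below, $\EE^\QQ[M\log M]\leq C_0$, which gives condition 4. Assumption \ref{ass:2}.d makes $M$ uniformly integrable under $(\QQ^n)$, so
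\begin{equation}\label{eq:cont}
\EE^{\QQ^n}[Mg]\to\EE^\QQ[Mg]\qquad\text{for all bounded continuous }g:\Omega\to\RR.
\end{equation}
The choice $g=1$ gives condition 1.

To check condition 5, fix $Y\in\mathcal Y$ and $\lambda>0$. By \eqref{eq:exp} and dominated convergence, the truncation $Y_r:=(Y\wedge r)\vee(-r)$ satisfies $\EE^\WW e^{2\lambda|Y-Y_r|}\leq2$ for some $r$. By \eqref{eq:approx} and bounded convergence, $\EE^\WW e^{2\lambda|Y_r-g|}\leq2$ for some bounded continuous $g$. The Cauchy--Schwarz inequality gives $\EE^\WW e^{\lambda|Y-g|}\leq2$. Hence, by \eqref{eq:young}, the expectation of $M|Y-g|$ is at most $(C_0+2)/\lambda$, under $\QQ$ and under every $\QQ^n$. Using \eqref{eq:cont} and $\EE^{\QQ^n}[MY]\leq0$, we get
$$
\EE^\QQ[MY]\leq\lim_n\EE^{\QQ^n}[Mg]+\frac{C_0+2}{\lambda}\leq\frac{2(C_0+2)}{\lambda}.
$$
Let $\lambda\to\infty$.
\end{proof}

Next, we pass to the limit in the objectives.

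\begin{lemma}\label{le:obj}
Let Assumptions \ref{ass:1}.a and \ref{ass:2} hold. Suppose that $\xi^n\to\xi$ in $\mathcal C$, uniformly on compacts, and that $\QQ^n\in\mathcal U_0$ converge weakly to $\QQ\in\mathcal U$. Then
$$
\lim_nJ_a(\QQ^n,\xi^n)=J_a(\QQ,\xi)\in\RR,\qquad\limsup_nK_p(\QQ^n,\xi^n)\leq K_p(\QQ,\xi).
$$
\end{lemma}

\begin{proof}
By Skorokhod's theorem \cite[Theorem 6.7]{Billingsley}, realize $\QQ^n$ and $\QQ$ as the laws of $E$-valued random variables with $(X^n,M^n)\to(X^\infty,M^\infty)$ a.s. A convergent sequence together with its limit is compact, so $\xi^n(X^n)\to\xi(X^\infty)$ a.s. Both utilities, evaluated at $(\xi^n(X^n),X^n,M^n)$, therefore converge a.s. By Assumptions \ref{ass:2}.a and \ref{ass:2}.b, the values of $U_a$ and of $U_p^+$ are uniformly integrable, so they converge in $L^1$. Apply Fatou's lemma to $U_p^-$.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{AN}}]\label{th:1}
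Let Assumptions \ref{ass:1} and \ref{ass:2} hold. Take any $\xi^n\in\mathcal C^a$ with $J_p(\xi^n)\to V_p$, and any $\QQ^n\in\mathcal U^*(\xi^n)$. Then, along a subsequence, $\xi^n\to\xi^*$ uniformly on compacts and $\QQ^n\to\QQ^*$ weakly, where
$$
\xi^*\in\mathcal C^a,\qquad\QQ^*\in\mathcal U^*(\xi^*),\qquad J_p(\xi^*)=V_p.
$$
In particular, the relaxed problem has an optimal contract.
\end{theorem}

\begin{proof}
Assumption \ref{ass:2}.b bounds $J_p$ from above, so we can also choose $\tilde\QQ^n\in\mathcal U^*(\xi^n)$ with $K_p(\tilde\QQ^n,\xi^n)\geq J_p(\xi^n)-1/n$. Both $\QQ^n$ and $\tilde\QQ^n$ lie in $\mathcal U_0$. By the compactness of $\mathcal C$ and Lemma \ref{le:compact}, along a subsequence,
$$\xi^n\to\xi^*\in\mathcal C,\qquad\QQ^n\to\QQ^*\in\mathcal U,\qquad\tilde\QQ^n\to\tilde\QQ^*\in\mathcal U.$$
For each $\QQ\in\mathcal U_0$ we have $J_a(\QQ^n,\xi^n)\geq\max\{R_a,J_a(\QQ,\xi^n)\}$. Lemma \ref{le:obj}, applied to $(\QQ^n)$ and to the constant sequence $\QQ$, yields
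$$
\infty>J_a(\QQ^*,\xi^*)\geq\max\{R_a,J_a(\QQ,\xi^*)\}.
$$
Taking the supremum over $\QQ\in\mathcal U_0$ shows that $\QQ^*\in\mathcal U^*(\xi^*)$ and $\xi^*\in\mathcal C^a$. For the same reason, $\tilde\QQ^*\in\mathcal U^*(\xi^*)$. Hence, by Lemma \ref{le:obj} again,
\[
V_p\geq J_p(\xi^*)\geq K_p(\tilde\QQ^*,\xi^*)\geq\limsup_nK_p(\tilde\QQ^n,\xi^n)\geq V_p.\qedhere
\]
\end{proof}

\section{Solution of the strong problem}\label{se:equiv}

One lemma connects the two kinds of controls in both directions.

\begin{lemma}\label{le:link}
Let $\QQ$ satisfy conditions 1--4 of Definition \ref{def:U}. Then $\EE^\QQ[M\,|\,\mathcal F_T]=\bar M_T(\nu)$ for some $\nu$ satisfying Definition \ref{def:A}.a. For any such $\nu$, we have $\QQ\in\mathcal U$ if and only if $\nu\in\mathcal A$.
\end{lemma}

\begin{proof}
The variable $D:=\EE^\QQ[M\,|\,\mathcal F_T]$ is positive and has mean one. By Jensen's inequality, $\EE^\WW[D\log D]<\infty$. Every martingale of the Brownian filtration is a constant plus a stochastic integral against $X$ \cite[Theorem V.3.5]{RY}, so $D_t:=\EE^\WW[D\,|\,\mathcal F_t]=1+\int_0^tH_r^\top dX_r$. This continuous martingale never vanishes, because $D_T>0$. With $\nu_t:=H_t/D_t$, It\^o's formula gives $D=\bar M_T(\nu)$.

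Now take any such $\nu$, and write $\EE^\nu$ for the expectation under $\bar\QQ^\nu$. Then $\EE^\QQ[MY]=\EE^\nu Y$ for $Y\in\mathcal Y$, and
$$
Z_{t\wedge\tau_N}=F^N_t+\int_0^{t\wedge\tau_N}A_r\,dB^\nu_r,\qquad F^N_t:=\int_0^{t\wedge\tau_N}(b_r+A_r\nu_r)\,dr.
$$
Under $\bar\QQ^\nu$, the left-hand side is integrable by \eqref{eq:young} and \eqref{eq:exp}, and the stochastic integral is a martingale because its integrand is bounded. Thus $F^N_t$ is integrable, and condition 5 is equivalent to
\begin{equation}\label{eq:drift}
\EE^\nu\big[\eta^\top(F^N_t-F^N_s)\big]\leq0\qquad\text{for all admissible }s,t,N,\eta.
\end{equation}
This clearly holds if $\nu\in\mathcal A$.

Conversely, assume \eqref{eq:drift}. Fix $s\leq t$, $N$ and a coordinate $i$, and put
$$
\Delta:=F^{N,i}_t-F^{N,i}_s,\qquad w:=\Big(N-\max_{r\leq s}|X_r|\Big)^+.
$$
The function $w$ is continuous and vanishes exactly on $\{\tau_N\leq s\}$. Hence $\eta=gw\,e_i$ is admissible for every continuous $[0,1]$-valued function $g$ of $X|_{[0,s]}$, where $e_i$ is the $i$-th basis vector of $\RR^l$. So $\EE^\nu[gw\Delta]\leq0$. By \eqref{eq:approx} and dominated convergence, the same holds when $g$ is the indicator of an event in $\mathcal F_s$. Therefore $w\,\EE^\nu[\Delta\,|\,\mathcal F_s]\leq0$. Since $\Delta=0$ on $\{w=0\}\in\mathcal F_s$, the process $F^{N,i}$ is a $\bar\QQ^\nu$-supermartingale.

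By the Doob--Meyer theorem \cite[Section 1.4]{KS}, a continuous supermartingale is a continuous local martingale minus a continuous nondecreasing process. As $F^{N,i}$ has finite variation, so does its local martingale part, which is therefore constant. Thus $F^{N,i}$ is nonincreasing. Finally, $\bar\QQ^\nu\sim\WW$, and on each path $\tau_N>T$ for large $N$. This gives Definition \ref{def:A}.b.
\end{proof}

For $\nu\in\mathcal A$, let $\hat\QQ^\nu$ be the law of $(X,\bar M_T(\nu))$ under $\WW$. It satisfies conditions 1--4, so $\hat\QQ^\nu\in\mathcal U$ by Lemma \ref{le:link}. The last assumption of \cite{AN} is concavity in the density.

\begin{ass}\label{ass:3}
Either (a) $U_a(y,x,\cdot)$ is strictly concave for all $(y,x)$, or (b) $U_a(y,x,\cdot)$ and $U_p(y,x,\cdot)$ are concave for all $(y,x)$.
\end{ass}

\begin{theorem}[{\cite[Theorem 2]{AN}}]\label{th:2}
Under Assumption \ref{ass:3}, we have $V_a=\bar V_a$ on $\mathcal C$, $\mathcal C^a=\bar{\mathcal C}^a$, and $J_p=\bar J_p$ on $\mathcal C^a$. In case (a), every $\QQ\in\mathcal U^*(\xi)$ equals $\hat\QQ^\nu$ for some $\nu\in\mathcal A^*(\xi)$.
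\end{theorem}

\begin{proof}
Fix $\xi\in\mathcal C$. The map $\nu\mapsto\hat\QQ^\nu$ sends $\mathcal A$ into $\mathcal U$ and preserves both expected utilities. In the other direction, disintegrate $\QQ\in\mathcal U$ as $\WW(dx)\,q_x(dm)$. By Lemma \ref{le:link}, the mean of $q_x$ is $\bar M_T(\nu)(x)$ for some $\nu\in\mathcal A$. Jensen's inequality gives, for $\WW$-a.e.\ $x$,
\begin{equation}\label{eq:jensen}
\int U_a(\xi(x),x,m)\,q_x(dm)\leq U_a\big(\xi(x),x,\bar M_T(\nu)(x)\big).
\end{equation}
So the map $\QQ\mapsto\nu$ does not decrease the agent's objective. It follows that $V_a(\xi)=\bar V_a(\xi)$ and that both maps send optimal responses to optimal responses. Hence $\mathcal C^a=\bar{\mathcal C}^a$ and $\bar J_p\leq J_p$.

Let $\QQ\in\mathcal U^*(\xi)$, with image $\nu\in\mathcal A^*(\xi)$. Both sides of \eqref{eq:jensen} integrate to the finite number $V_a(\xi)$, so they agree a.e. In case (a), this forces $q_x$ to be a Dirac mass, that is, $\QQ=\hat\QQ^\nu$. In case (b), \eqref{eq:jensen} also holds for $U_p$. In either case $K_p(\QQ,\xi)\leq K_p(\hat\QQ^\nu,\xi)\leq\bar J_p(\xi)$, and so $J_p\leq\bar J_p$.
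\end{proof}

Thus, under Assumptions \ref{ass:1}--\ref{ass:3}, every maximizing sequence of contracts for the strong problem has a subsequence that converges to a solution of that problem.

\section{Brokerage fees for a client with a private signal}\label{se:broker}

We finish with the model of \cite[Section 5]{AN}, written in standardized coordinates. Let $k=3$ and $\sigma,\epsilon>0$. The price is $P:=\sigma X^1$, the client's inventory is $I:=\epsilon X^2$, and his private signal is $S:=X^3$. He chooses a progressively measurable trading rate $\pi$ with values in a fixed compact interval, which produces the drift
$$\nu=(S/\sigma,\ \pi/\epsilon,\ 0)^\top.$$
These drifts are described by six affine inequalities, with $A$ constant and $b$ affine in $S$. They satisfy $|\nu_t|\leq c(1+|S_t|)$, with $c$ independent of $\pi$. Linear growth implies that $D:=\bar M_T(\nu)$ has mean one \cite[Corollary 3.5.16]{KS}. Under $\bar\QQ^\nu$, the signal is a Brownian motion, the inventory is a scaled Brownian motion with bounded drift, and
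\begin{equation}\label{eq:logD}
\log D=\int_0^T\nu_t^\top dB^\nu_t+\frac12\int_0^T|\nu_t|^2dt.
\end{equation}
Consequently,
\begin{equation}\label{eq:L2}
\sup_\pi\EE^\nu\Big[(\log D)^2+\max_{t\leq T}\big(S_t^4+I_t^4\big)\Big]<\infty.
\end{equation}
In particular, $\mathcal A$ consists of all these drifts, up to null sets.

Given $\phi_a>0$ and $\phi_p\geq0$, the objectives of the client and of the broker are
$$
\EE^\nu\Big[\int_0^TI_t\,dP_t-\xi-\phi_a\int_0^T\pi_t^2dt\Big],\qquad\EE^\nu\Big[\xi-\phi_p\int_0^T\pi_t^2dt\Big].
$$
By \eqref{eq:logD}, they correspond to the continuous utilities
\begin{gather*}
U_a(y,X,m)=m\Big(\int_0^TI_tS_t\,dt-y-\phi_a\kappa\Big),\qquad U_p(y,X,m)=m(y-\phi_p\kappa),\\
\kappa:=2\epsilon^2\log m-\frac{\epsilon^2}{\sigma^2}\int_0^TS_t^2dt.
\end{gather*}

\begin{proposition}
Let $\mathcal C$ be a set of continuous functions of $(P,I)$, compact for uniform convergence on compacts, such that
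\begin{equation}\label{eq:ui}
\lim_{r\to\infty}\ \sup_{\xi\in\mathcal C,\,\nu\in\mathcal A}\EE^\nu\big[|\xi|\one_{\{|\xi|\geq r\}}\big]=0.
\end{equation}
Suppose that $\bar V_a(\xi^0)\geq R_a$ for some $\xi^0\in\mathcal C$.\footnote{This holds if $\mathcal C$ contains a constant not exceeding $\tilde V-R_a$, where $\tilde V$ is the client's value without fees. The inequality appears in the opposite direction in \cite{AN}; since the client pays the fee, the constant must be small enough.} Then an optimal fee exists, and every maximizing sequence has a subsequence that converges to one.
\end{proposition}

\begin{proof}
Being compact, $\mathcal C$ satisfies Definition \ref{def:C}. Both utilities are integrable under every $\QQ\in\mathcal U$, by condition 4, Lemma \ref{le:link}, \eqref{eq:L2} and \eqref{eq:ui}. Since $U_a$ is strictly concave in $m$, Theorem \ref{th:2} shows that $\mathcal U_0:=\{\hat\QQ^\nu:\nu\in\mathcal A\}$ contains all optimal responses and gives the same value as $\mathcal U$.

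Assumption \ref{ass:2}.d follows from \eqref{eq:L2}. The growth bound on $\nu$ keeps $\log D$ bounded in $L^1(\WW)$, which gives Assumption \ref{ass:2}.c. Under $\hat\QQ^\nu$, each utility has the form $DG$. By \eqref{eq:L2} and \eqref{eq:ui}, the factor $G$ is uniformly integrable under $\bar\QQ^\nu$, uniformly in $(\xi,\nu)$. For $r,\rho>1$,
$$
\EE^\WW\big[|DG|\one_{\{|DG|\geq r\rho\}}\big]\leq\EE^\nu\big[|G|\one_{\{|G|>r\}}\big]+r\,\bar\QQ^\nu(D\geq\rho),
$$
and $\bar\QQ^\nu(D\geq\rho)\leq\EE^\nu|\log D|/\log\rho$. Choosing first $r$ and then $\rho$ large gives Assumptions \ref{ass:2}.a and \ref{ass:2}.b.

Finally, apply Lemmas \ref{le:compact} and \ref{le:obj} to a sequence in $\mathcal U_0$ that maximizes $J_a(\cdot,\xi^0)$. This produces an element of $\mathcal U^*(\xi^0)$, so $\xi^0\in\mathcal C^a$. Theorems \ref{th:1} and \ref{th:2} now apply.
\end{proof}

\end{document}
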